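# Incompatible gradients: the optimal cost of attacking quantum classifiers with limited qubits and coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement noise has been proposed as a defense for quantum classifiers, because the components of an input gradient cannot be measured together. We determine the worst-case strength of this defense against arbitrary attacks. The attacker may run each trained block forward, backward or under quantum control, and has unlimited classical memory and computation. It holds $m$ qubits and stays coherent for $D$ circuit executions at a time. For locally linear classifiers with $d$ features and attainable score gain $\Delta$, the number of executions needed to find an adversarial example is

$$\Theta\left(\frac{d^2}{D\Delta^2}+\frac{d^{3/2}}{\Delta\sqrt m}+\frac d\Delta\right).$$

The bounds match up to constants once $m$ is twice the width of the classifier. The lower bound covers adaptive, biased, iterative and gradient-free attacks. It holds for circuits of logarithmic width that upload each feature once. At fixed $\Delta$, jointly measurable gradient components would cost only $O(d)$ executions, so the excess is due to incompatibility. The same argument shows that the qubit–query trade-off of Huggins et al. for $M$ black-box observables is optimal, up to logarithms, at every precision below $c/\sqrt M$.

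## 1. Introduction

A classical attacker obtains the input gradient of a model for a constant multiple of the cost of one prediction [2]. Li, Thapa, Alpcan and Parampalli [1] observed that a quantum attacker must estimate that gradient from measurements. For unbiased componentwise estimators they derive a cost at least quadratic in the input dimension. Citing [3], they argue that expressive circuits leave no way to share measurements between components.

Their analysis leaves open whether a different attack avoids the cost. It does not cover biased estimators or gradient-free search, and its result on iterative attacks is only a sufficient condition. It also excludes attackers who entangle several executions. That exclusion matters, because coherent gradient algorithms [4–6] and shadow tomography [7, 8] do extract incompatible quantities together, at the price of many extra qubits. We ask what the best possible attack costs on a given quantum computer.

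**Setting and threat model.** We consider test-time evasion with an $\ell_2$ budget. As in [1], the attacker cannot simulate the trained circuit. We formalize this by supplying the trained blocks as oracles. The attacker may call them in any order and insert any operations between them.

**Contributions.** (i) *Attack.* An entangled random-direction method works for every locally linear classifier. (ii) *Information bound.* We bound what any algorithm learns per execution about a family of incompatible observables, in terms of its qubits and its coherence. (iii) *Cost law.* Together these give the optimal cost of an attack (Theorem 1 and Table 1). (iv) *Many observables.* The information bound also gives qubit requirements for multi-observable estimation and shadow tomography (Corollary 1).

| Attacker | Executions |
|---|---|
| Bounded coherence, any number of qubits | $\Theta(d^2)$ |
| Unlimited coherence, a constant multiple of the classifier's qubits | $\Theta(d^{3/2}/\sqrt{\log d})$ |
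| Coherence and qubit count at least $d$ | $\Theta(d)$ |

*Table 1. Three regimes of Theorem 1, for fixed $\Delta$ and classifiers of width $\Theta(\log d)$.*

**Earlier work.** Huggins et al. [6] estimate $M$ observables to precision $\eta$ with $\widetilde O(\sqrt M/\eta)$ state preparations and $\widetilde O(M)$ extra qubits. They also give a variant that trades qubits for preparations. Their lower bound, like those of [9, 10], does not depend on memory and uses commuting observables. Sampling solves commuting instances with $O(\eta^{-2}\log M)$ preparations, so such instances cannot give the first two rows of Table 1.

Lower bounds that do exploit incompatibility [11, 12] concern copies of a state, with no inverse preparation. Query–space trade-offs are known for other problems [13–15], as are bounds for limited coherence [16]. Here incompatibility, inverse access and persistent quantum memory have to be handled together.

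Several ingredients are borrowed. Cutting a computation into segments and replacing its memory by the maximally mixed state follows [13]. Lemma 4 is a version of Haagerup's inequality for products of free groups [17, 18], proved in the spirit of Zhandry's recording method [19]. Lemma 2 is related to higher-order Gaussian concentration [20]. The attack combines Jordan's phase kickback [4] with random-direction estimation [21].

**Regime of applicability.** The lower bound is a worst-case statement in an oracle model. It does not apply to an attacker who can simulate the blocks, and it does not certify a particular trained model.

## 2. Theoretical framework and threat model

### 2.1 Notation

The letters $c,C$ denote positive universal constants that may change from line to line. A classifier on $q$ qubits has circuit and score

$$U(x)=V_d\,e^{i\nu x_dZ_1}V_{d-1}\cdots V_1\,e^{i\nu x_1Z_1}V_0,\qquad f(x)=\langle0|U(x)^\dagger Z_1U(x)|0\rangle .$$

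The $V_j$ are the trained blocks, and $\nu$ is a known feature scale. Each feature enters once, so the two-term parameter-shift rule applies. The label is obtained by thresholding $f$.

### 2.2 Threat model

An attacker is a finite decision tree. At each node it either applies an arbitrary quantum instrument or makes a controlled call to some $V_j$ or $V_j^\dagger$. Its *record* is the list of all measurement outcomes. Three resources are limited on every branch.

- **Executions $R$.** Each block is called at most $R$ times, counting inverses.
- **Qubits $m\ge q$.** At most $m$ qubits are held during a call.
- **Coherence $D\in\{1,2,\dots,\infty\}$.** The computation splits into runs with at most $D$ calls to each block. Only classical information passes between runs.

Fix an input $x$ and a radius $\epsilon$, and write $g^*=\nabla f(x)$. We use a relaxed form of the local linearity assumed in [1].

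**Assumption 1 (Nearly linear landscape).** We have $\Delta\le\epsilon\|g^*\|\le2\Delta$. Moreover, $\|\nabla f(x+\delta)-g^*\|\le\|g^*\|/20$ whenever $\|\delta\|\le\epsilon$.

An attack *succeeds* if it outputs $\delta$ with $\|\delta\|\le\epsilon$ and $f(x+\delta)\ge f(x)+\Delta/2$. This means reaching a decision threshold at margin $\Delta/2$. One step along the exact gradient always succeeds.

Let $R^*$ be the least $R$ for which some attacker succeeds with probability at least $2/3$ on every $q$-qubit classifier that satisfies Assumption 1.

### 2.3 An ensemble with incompatible gradient components

Let $N=2^{q-3}$, and let $\operatorname{tr}$ be the normalized trace on $\mathbb C^N$. Take independent GUE matrices $S_1,\dots,S_{2d}$ with entry variance $1/N$. For a vector $a$ of length $d$ or $2d$, put $S_a=\sum_ja_jS_j$. Define the convex set

$$\mathcal G=\{S:\ \|S_a\|\le3\|a\|\ \text{for all }a\in\mathbb R^{2d},\quad|\operatorname{tr}S_j|\le N^{-1/2}\ \text{for all }j\}.$$

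For a real unit vector $a$, the matrix $S_a$ is again GUE. The usual norm tail bound and a net therefore give $\Pr(\mathcal G)\ge1-e^{-cN}$ when $N\ge Cd$.

Fix $\sigma\le1/(6\sqrt d)$. Draw $\theta$ uniformly from $\{\pm\sigma\}^d$, draw $S$ conditioned on $\mathcal G$, and draw a standard complex Gaussian $\xi\in\mathbb C^N$, all independently. Set

$$\rho=I+S_\theta,\qquad z=\rho^{1/2}\xi,\qquad\chi=z/\sqrt N,\qquad\hat\chi=\chi/\|\chi\| .$$

Note that $\frac12I\preceq\rho\preceq\frac32I$. Embed $\mathbb C^N$ in $\mathbb C^{2N}$ orthogonally to the all-zero state $|\bot\rangle$, and let

$$A(v)=I-(|\bot\rangle-|v\rangle)(\langle\bot|-\langle v|).$$

Then $A(\hat\chi)$ is a self-inverse unitary that prepares $\hat\chi$. The other hidden gates are $e^{\pm it_0S_j}$, extended by the identity.

The time $t_0$ is chosen as follows. By symmetry, $\mathbb E\,e^{itS_1}$ is a real multiple of $I$. By the semicircle law, this multiple and its derivative converge locally uniformly to $J_1(2t)/t$ and its derivative, where $J_1$ is the Bessel function. The limit has a simple zero near $1.916$, with slope about $-0.42$. So for large $N$ there is $t_0\le2$ with

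$$\mathbb E\,e^{it_0S_1}=0,\qquad\kappa:=\mathbb E\operatorname{tr}\big(S_1\sin(t_0S_1)\big)\in[0.4,0.5].\tag{1}$$

The expectations in (1) are over the unconditioned GUE.

## 3. Shot-budget scaling laws

**Theorem 1 (Cost of an attack).** There are constants $d_0,\Delta_0,C_0>0$ such that the following holds. Let $d\ge d_0$, $0<\Delta\le\Delta_0$, $\epsilon>0$, $q\ge C_0\log(d/\Delta)$ and $m\ge2q$. For every $D$,

$$R^*=\Theta\left(\frac{d^2}{D\Delta^2}+\frac{d^{3/2}}{\Delta\sqrt m}+\frac d\Delta\right).$$

The lower bound holds for all $m\ge q$.

### 3.1 Result: an attack that attains the law

**Proposition 1.** Under the hypotheses of Theorem 1, the stated number of executions suffices.

*Proof.* Let $k=\min\{d,\lfloor m/3\rfloor\}$ and $h=\epsilon/\sqrt k$. For a small constant $c$, put
$$\lambda=\min\{cD,\ \sqrt{dk}/(60\Delta)\}.$$
First suppose $\lambda\ge1$.

Choose a Taylor polynomial $P$ of $e^{i\lambda t}$, of degree $O(\lambda)$, whose error on $[-1,1]$ is at most $1/400$ and whose derivative has error at most $\lambda/400$. Integrating $\operatorname{Im}(\overline{P(a)}P'(t))$ from $a$ to $b$ gives

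$$\big|\operatorname{Im}(\overline{P(a)}P(b))-\sin\lambda(b-a)\big|\le\lambda|b-a|/100.\tag{2}$$

*One round.* Draw a uniformly random orthonormal frame $v_1,\dots,v_k$. Prepare $k$ probe qubits in $|+\rangle^{\otimes k}$, and label their basis states by $s\in\{-1,1\}^k$. Control the encoding gates on the probes so that the input is $x+h\sum_is_iv_i$. Then $U^\dagger Z_1U$ block-encodes the diagonal matrix $F$ with entries $f(x+h\sum_is_iv_i)$.

We use the following result [22, Theorem 56 and the remark after it]. Given a block-encoded Hermitian matrix, any complex polynomial of it that is bounded by $1/4$ on $[-1,1]$ can be block-encoded, with $O(1)$ extra qubits and a number of calls linear in the degree.

Apply $P(F)/5$ in this way. This takes $O(\lambda)\le D$ executions and at most $m$ qubits. If the block-encoding flags success, measure Pauli $Y$ on each probe and put $G=\sum_iY_iv_i$. Otherwise put $G=0$. In both cases $\|G\|^2\le k$.

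*The mean of $G$.* Fix $i$, and write $v=v_i$ and $u=h\sum_{l\ne i}s_lv_l$ with uniform signs $s_l$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$, which has dimension $n\in\{d-1,d\}$. With $f_\pm=f(x+u\pm hv)$,

$$\mathbb EG=\frac k{25}\,\mathbb E\big[v\operatorname{Im}(\overline{P(f_-)}P(f_+))\big].$$

Let $X=\lambda(f_+-f_-)$ and $\Gamma=2\lambda h\|g^*\|\le\sqrt n/10$. Let $a$ be the projection of $2\lambda hg^*$ onto $u^\perp$. The function $X-a\cdot v$ is odd in $v$, and its gradient has norm at most $\Gamma/20$. By the spherical Poincaré inequality its $L^2$ norm is at most $\Gamma/(20\sqrt{n-1})$.

Put $\Xi=\operatorname{Im}(\overline{P(f_-)}P(f_+))-a\cdot v$. By (2),

$$|\Xi|\le1.01\,|X-a\cdot v|+0.01\,|a\cdot v|+|a\cdot v|^3/6 .$$

Since $\mathbb E(a\cdot v)^2\le\Gamma^2/n$ and $\mathbb E(a\cdot v)^6\le15\Gamma^6/n^3$, we get $\|\Xi\|_{L^2}\le0.07\,\Gamma/\sqrt n$. Hence $\|\mathbb E[v\Xi]\|\le0.07\,\Gamma/n$. Also $\mathbb E[v(a\cdot v)]=2\lambda hg^*/d$. Therefore

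$$\mathbb EG=\mu\left(\frac{g^*}{\|g^*\|}+e\right),\qquad\|e\|\le0.08,\qquad\mu=\frac{k\Gamma}{25d}\ge\frac{2\lambda\sqrt k\,\Delta}{25d}.$$

*Averaging.* By Chebyshev's inequality, the average of $O(d^2/(\lambda\Delta)^2)$ rounds is within $\mu/10$ of $\mathbb EG$ with probability at least $2/3$. Its cosine with $g^*$ is then at least $0.98$. A step of length $\epsilon$ in that direction gains at least $0.93\Delta$. The total cost is $O(d^2/(\lambda\Delta^2))$, as claimed.

If $\lambda<1$, then $D=O(1)$. Run the classifier once on $x+\epsilon v$ for a uniform unit vector $v$, and let $G$ be $v$ times the $\pm1$ outcome. Then $\mathbb EG=\mathbb E[vX]$ with $k=1$ and $\lambda=1/2$. The same estimates give cost $O(d^2/\Delta^2)$. ∎

### 3.2 Result: information gained per execution

**Theorem 2 (Information bound).** Let $N$ be large and $d\le T\le N^{1/400}$. Consider an algorithm with $m\ge\log_2N$ qubits that makes at most $T$ controlled calls to $A(\hat\chi)$ and the gates $e^{\pm it_0S_j}$. Suppose it calls $A(\hat\chi)$ at most $R\le T$ times in total and at most $D$ times per run. Then its record $\mathcal Y$ satisfies

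$$I(\theta;\mathcal Y)\le C\Big(1+R\min\big\{D\sigma^2,\ \sigma\sqrt{\min(m,d)}\big\}\Big).$$

The proof gives an observer a copy of $\theta$ blurred by *complex* noise. Outcome probabilities are polynomials in $\theta$, and the logarithm of the modulus of a polynomial cannot decrease on average under such noise. What remains is to bound the total mass of the complexified probabilities.

A *segment* is a piece of the algorithm that starts from a fixed state and calls $A$ at most $\tau$ times, where $1\le\tau\le T$. Purify the initial state and defer the measurements. The segment becomes a unitary circuit with $\tau$ controlled calls to $A$ and $O(T^2)$ controlled calls to $\bigoplus_{j,\pm}e^{\pm it_0S_j}$, followed by a projective measurement $\{\Pi_y\}$.

Let $\Psi(z,S)$ be its output vector when $A(\hat\chi)$ is replaced by $A(\chi)$. This is a polynomial of degree at most $\tau$ in each of $z$ and $\bar z$. Let $\mathcal E_\Sigma$ denote expectation over a complex Gaussian $z$ with covariance $\Sigma$, extended polynomially to all matrices $\Sigma$. For $w\in\mathbb C^d$, define the polynomial

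$$p_y(w)=\mathbb E_S\big[\mathbf 1_{\mathcal G}\ \mathcal E_{I+S_w}\|\Pi_y\Psi\|^2\big],$$

where $\mathbb E_S$ is over the unconditioned GUE. Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on the complex disc of radius $2\sigma$.

**Lemma 1 (Mass under complex noise).** For every segment and every $\theta\in\{\pm\sigma\}^d$,

$$\mathbb E_\zeta\sum_y|p_y(\theta+\zeta)|\le e^{C\tau^2\sigma^2}+1/T .$$

All segments share the same hidden $(S,\xi)$. The next lemma lets us treat it as freshly drawn in each segment, even for exponentially rare events.

**Lemma 2 (Stability).** Fix a segment, $\theta$, a set $E$ of outcomes and an integer $1\le k\le N^{1/100}$. Put $\pi=\sum_{y\in E}p_y(\theta)$. Let $F(S,\xi)$ be the probability of $E$ under the true oracles. Except with probability $e^{-c\sqrt N}$ over $(S,\xi)$,

$$F\le\min\big\{\pi+2N^{-1/8},\ \ N^k\sqrt\pi+N^{-k/8}\big\}.$$

Both lemmas are proved in the appendices.

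*Proof of Theorem 2.*

**Step 1: a counting bound.** The output vector of a segment is a polynomial of degree $O(T^2)$ in the oracle entries. As the oracles vary, it stays in a fixed subspace of dimension at most $K=\exp(N^{1/100})$. If $Q$ projects onto that subspace, then

$$\sum_y\sup_{\text{oracles}}\Pr(y)\le\sum_y\operatorname{Tr}(\Pi_yQ)\le K.\tag{3}$$

The same bound holds for the record of any initial part of the algorithm.

**Step 2: blurring loses a quarter of the information.** Let $w=\theta+\zeta$, with $\zeta$ independent of everything else. The two possible discs for $w_j$ both contain the disc $|w_j|\le\sigma$, which has a quarter of their area. So $w$ can be generated by reading $\theta$ only on an independent random set $J$ that contains each index with probability $3/4$.

The coordinates of $\theta$ are independent, so for each fixed $J$ the chain rule gives
$$I(\theta_J;\mathcal Y)\le\sum_{j\in J}I(\theta_j;\mathcal Y\mid\theta_{<j}).$$
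Averaging over $J$ yields $I(w;\mathcal Y)\le\frac34I(\theta;\mathcal Y)$. Hence

$$I(\theta;\mathcal Y)\le4\,I(\theta;\mathcal Y\mid w).\tag{4}$$

**Step 3: cutting the algorithm.** We use two ways of cutting. In both, empty pieces are added so that all branches have the same number of pieces.

(a) Put $D'=\min(D,R)$. Merge consecutive runs until they contain at least $D'$ calls to $A$. This gives at most $2R/D'$ pieces, each with $\tau\le2D'$. Given the earlier record $h$, each piece is a segment. Set $\mu=1$.

(b) Suppose $m\le d$ and $\tau:=\lceil\sqrt m/\sigma\rceil\le R$. Cut after every $\tau$ calls to $A$, giving at most $2R/\tau$ pieces. Given $h$, turn the next piece into a segment by starting it from the maximally mixed state. Set $\mu=2^m$.

Every $m$-qubit state is dominated by $2^m$ times the maximally mixed state. So in both cases, for fixed oracles and $h$, an outcome is at most $\mu$ times as likely in the real piece as in its segment.

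Let $p_{h,y}$ be the polynomials of that segment, and let $u_{h,y}$ be the suprema in (3). Put

$$\bar p_{h,y}(w)=|p_{h,y}(w)|+\frac{u_{h,y}}{TK}.$$

Write $P(y\mid h,\theta)$ for the true conditional law of the outcome of the piece. Using the normalization of $\bar p_{h,\cdot}(w)$ as a reference distribution,

$$I(\theta;y\mid h,w)\le\mathbb E\log\frac{P(y\mid h,\theta)}{\bar p_{h,y}(\theta)}+\mathbb E\log\frac{\bar p_{h,y}(\theta)}{\bar p_{h,y}(w)}+\mathbb E\log\sum_{y'}\bar p_{h,y'}(w).\tag{5}$$

The function $\log\bar p_{h,y}$ is subharmonic in each coordinate, and $\zeta$ is independent of $(\theta,h,y)$. The second term of (5) is therefore at most zero. By Jensen's inequality and Lemma 1, the third term is at most $C\tau^2\sigma^2+2/T$.

**Step 4: the first term of (5).** Fix $\theta$, and abbreviate $P=P(y\mid h,\theta)$ and $\bar p=\bar p_{h,y}(\theta)$. We always have $\log(P/\bar p)\le\log(\mu TK)\le\ell:=2N^{1/100}$.

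For $\Lambda\ge1$, let $E_h=\{y:P>\Lambda\bar p\}$, and let $\pi_h=\sum_{y\in E_h}p_{h,y}(\theta)$. Then $\pi_h\le1/\Lambda$. The inequality $a\log(a/b)\le(a-b)(1+\log(a/b))$, valid for $a\ge b>0$, gives

$$\sum_yP\log\frac P{\bar p}\le\log\Lambda+(1+\ell)\big(P(E_h\mid h,\theta)-\Lambda\pi_h\big).\tag{6}$$

Let $F_h$ be the function of Lemma 2 for $E_h$, and let $b_h$ be the bound that the lemma gives. Applying (3) to the earlier record,

$$\mathbb E_hP(E_h\mid h,\theta)\le\mu\sum_h\mathbb E_{S,\xi}\big[\Pr(h\mid\theta,S,\xi)F_h\big]\le\mu\big(\mathbb E_hb_h+Ke^{-c\sqrt N}\big).$$

In case (a), take $\Lambda=1$ and use $b_h\le\pi_h+2N^{-1/8}$. The average of (6) is at most $1/T$.

In case (b), take $k=\lceil8m/\log_2N\rceil+8$ and $\Lambda=N^{3k}$. Then $b_h\le2N^{-k/8}\le2^{1-m}/N$. The average of (6) is at most $\log\Lambda+1\le Cm$, because $m\ge\log_2N$.

**Step 5: summing over the pieces.** By (4) and the chain rule, case (a) gives
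$$I(\theta;\mathcal Y)\le C(1+RD'\sigma^2).$$
This proves the bound involving $D$. It also gives $I(\theta;\mathcal Y)\le C(1+R^2\sigma^2)$. Since $I(\theta;\mathcal Y)\le d$, we obtain $I(\theta;\mathcal Y)\le C(1+R\sigma\sqrt d)$.

Finally, let $m\le d$. If $R<\lceil\sqrt m/\sigma\rceil$, then $R^2\sigma^2\le R\sigma\sqrt m$ and we are done. Otherwise case (b) applies and gives
$$I(\theta;\mathcal Y)\le C\,\frac R\tau\,(m+\tau^2\sigma^2)\le CR\sigma\sqrt m.\qquad∎$$

### 3.3 Result: no attack is cheaper

We now build a classifier from the ensemble. Add a qubit and define

$$O_j=\cos(t_0S_j)\otimes X+\sin(t_0S_j)\otimes Y .$$

This is the conjugate of $I\otimes X$ by controlled-$e^{it_0S_j}$, so $O_j^2=I$. Let $|\phi\rangle=|\hat\chi\rangle|{+i}\rangle$, where $Y|{+i}\rangle=|{+i}\rangle$.

Add a control qubit in $|+\rangle$. Encode feature $j$ with the generator $|0\rangle\langle0|\otimes O_{d+j}+|1\rangle\langle1|\otimes O_j$, and read out $Y$ on the control. Each generator is conjugate to $Z_1$, so the circuit has the form of Section 2.1. Each block uses at most four controlled gates $e^{\pm it_0S_j}$. The block $V_0$ also uses $A(\hat\chi)$ once, and all other gates are known.

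For $\nu=1$ the score is

$$f(x)=\operatorname{Im}\langle\phi|\Big(\prod_je^{ix_jO_{d+j}}\Big)^{\!\dagger}\prod_je^{ix_jO_j}|\phi\rangle .$$

**Lemma 3 (The landscape).** Let $d\le N^{1/400}$. With probability $1-o(1)$ as $N\to\infty$, we have $\sup_x\|\nabla f(x)-\nabla\bar f(x)\|\le2\sqrt d\,N^{-1/5}$, where

$$\bar f(x)=\kappa\sum_k\theta_k\sin x_k\cos x_k\prod_{j\ne k}\cos^2x_j .$$

*Proof.* Write $f(x)=\operatorname{Im}\langle\hat\chi|M_x|\hat\chi\rangle$, where $M_x=M_x(S)$ is a contraction on $\mathbb C^N$. Put $f_S(x)=\operatorname{Im}\operatorname{tr}(\rho M_x)$.

By (1), $\mathbb E\,e^{ix_jO_j}=(\cos x_j)I$ on $\mathbb C^N\otimes\mathbb C^2$. Expand $\rho=I+\sum_k\theta_kS_k$ and use independence. The identity contributes a real number. In the term with $S_k$, every factor except $e^{ix_kO_k}$ averages to a cosine, and that factor contributes $i\kappa\sin x_k$. So the unconditioned mean of $f_S(x)$ is exactly $\bar f(x)$.

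Fix $x$. Given $S\in\mathcal G$, concentration of Gaussian quadratic forms gives $|f(x)-f_S(x)|\le CN^{-1/4}$. On $\mathcal G$, the map $S\mapsto f_S(x)$ is $Cd$-Lipschitz in Hilbert–Schmidt norm, so Gaussian concentration gives $|f_S(x)-\bar f(x)|\le CdN^{-1/4}$. Each bound fails with probability at most $e^{-c\sqrt N}$.

Both $f$ and $\bar f$ are periodic and $Cd$-Lipschitz in $x$. A net of size $N^{Cd}$ therefore gives $\sup_x|f-\bar f|\le N^{-1/5}$. Both functions obey the shift rule $\partial_jf(x)=f(x+\frac\pi4e_j)-f(x-\frac\pi4e_j)$, which proves the claim. ∎

*Proof of Theorem 1.* Proposition 1 gives the upper bound. For the lower bound we may assume $R\le d^2/\Delta^2$. The attacker then makes at most $T=\lceil10d^3/\Delta^2\rceil$ calls to the hidden gates. A large $C_0$ ensures $T\le N^{1/400}$.

Take $x=0$, $\nu=1/(20\epsilon)$ and $\sigma=30\Delta/(\kappa\sqrt d)$. A small $\Delta_0$ ensures $\sigma\le1/(6\sqrt d)$. For $\|u\|\le1/20$, differentiating $\bar f(u)=\kappa\prod_j\cos^2u_j\sum_k\theta_k\tan u_k$ gives

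$$\|\nabla\bar f(u)-\kappa\theta\|\le5\|u\|^2\kappa\|\theta\|\le\kappa\|\theta\|/80 .$$

Also $\epsilon\nu\kappa\|\theta\|=\frac32\Delta$. By Lemma 3, with probability $1-o(1)$ the classifier satisfies Assumption 1, and $g^*$ equals $\nu\kappa\theta$ up to relative error $o(1)$.

On this event, a successful $\delta$ satisfies
$$g^*\cdot\delta\ge\Delta/2-\epsilon\|g^*\|/20\ge\epsilon\|g^*\|/5.$$
Thus $\theta\cdot\delta\ge\epsilon\|\theta\|/6$ and $\|\delta\|\le\epsilon$ with probability at least $0.6$. If $\delta$ were independent of $\theta$, Hoeffding's inequality would bound this probability by $e^{-d/72}$. Data processing gives

$$I(\theta;\mathcal Y)\ge d/120-\log2 .$$

Theorem 2 now forces $R\ge cd/\min\{D\sigma^2,\ \sigma\sqrt{\min(m,d)}\}$. Substituting $\sigma=\Theta(\Delta/\sqrt d)$ completes the proof. ∎

### 3.4 Result: estimating many observables

**Corollary 1.** Let $M$ be large, $\eta\le c/\sqrt M$ and $T\ge\eta^{-2}$. An algorithm has controlled black-box access to a state-preparation unitary on $q\ge C\log T$ qubits, to its inverse, and to $M$ Hermitian unitaries. It makes at most $T$ calls in total. Suppose that for every such input it estimates all $M$ expectation values within $\eta$ with probability at least $2/3$. With $m$ qubits and at most $D$ preparation calls per run, it needs

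$$\Omega\left(\frac M{D\eta^2}+\frac M{\eta\sqrt m}+\frac{\sqrt M}\eta\right)$$

preparation calls.

*Proof.* Use $|\phi\rangle$ and $O_1,\dots,O_M$, with $d=M$ and $\sigma=10\eta$. The concentration argument in Lemma 3 gives $\langle\phi|O_j|\phi\rangle=\kappa\theta_j+O(N^{-1/5})$ for all $j$, with probability $1-o(1)$. The signs of the estimates then recover $\theta$, so $I(\theta;\mathcal Y)=\Omega(M)$ by Fano's inequality. Apply Theorem 2. ∎

For $D=\infty$ and $m\ge Cq$, the algorithm of [6], applied to groups of $\widetilde\Theta(\min(m,M))$ observables, matches this bound up to logarithms.

For longer lists, restricting to $\Theta(\eta^{-2})$ observables gives $\Omega(\eta^{-3}/\sqrt m)$ preparations. Black-box shadow tomography with $\widetilde O(\eta^{-2})$ preparations therefore needs $\widetilde\Omega(\eta^{-2})$ qubits, even with inverse access. This is the dependence on precision of the workspace in [8, Theorem 2].

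## 4. Discussion and conclusion

The quadratic cost found in [1] is unavoidable in the worst case for attackers with bounded coherence. Bias, adaptivity, iteration and circuit reversal do not lower it. At fixed $\Delta$, unlimited coherence with polylogarithmically many qubits lowers the exponent only to $3/2$. A linear-cost attack requires both $\Omega(d)$ qubits and $\Omega(d)$ coherent executions.

The law also limits the defense. At fixed $\Delta$, $O(d^2)$ ordinary shots suffice at every radius. The exponent $5/2$ in [1] arises when $\epsilon\|g^*\|$ grows like $\sqrt d$, which a bounded score satisfying Assumption 1 does not allow.

Three questions remain open. First, our proof uses the fact that the observables are accessed through boundedly many calls; we do not prove the same law for explicitly described observables. Second, the attacker is not given the complex conjugate of $V_0$. Third, we do not know which trained architectures attain the worst case.

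## Appendix A. Polynomial approximation

Throughout the appendices, $\theta$ is fixed and $\omega=(S,\xi/\sqrt N)$ has its unconditioned Gaussian law. In Hilbert–Schmidt coordinates, each real coordinate of $\omega$ has variance $\Theta(1/N)$. A quantity is *negligible* if it is $O(\exp(-N^{1/20}))$.

Write $\partial_\alpha=\partial/\partial z_\alpha$ and $\bar\partial_\alpha=\partial/\partial\bar z_\alpha$. Let $u$ be any array obtained from $\Psi$ by $O(\tau)$ such derivatives, multiplications by entries of the $S_j$, and index contractions. Define $\tilde u(\omega)$ by replacing $e^{\pm it_0S_j}$ and $(I+S_\theta)^{1/2}$ by their Taylor polynomials of degree $\lceil N^{1/10}\rceil$. Then $\tilde u$ is a polynomial of degree at most $N^{1/5}$ in $\omega$, and

$$\|\mathbf 1_{\mathcal G}u-\tilde u\|_{L^4}\le\exp(-cN^{1/10}).\tag{7}$$

To see this on $\mathcal G$, note that each replacement has error $O(2^{-N^{1/10}})$. The errors are amplified by at most $(N+\|\xi\|)^{CT^2}$. Off $\mathcal G$, use $\Pr(\mathcal G^c)\le e^{-cN}$, Hölder's inequality and the crude bound

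$$\|\tilde u(\omega)\|\le\big(N(1+\|\omega\|)\big)^{CN^{1/5}}.\tag{8}$$

The error in (7) remains negligible after multiplication by $N^{CT^2}$.

## Appendix B. Incompatibility across many copies

For $J\in[d]^r$, write $S_J=S_{j_1}\otimes\cdots\otimes S_{j_r}$. The sum below has $d^r$ terms, yet its bound does not grow with $d$.

**Lemma 4.** Let $u,v$ be polynomials of degree at most $N$ in the entries of $S$, with values in $(\mathbb C^N)^{\otimes r}\otimes\mathcal H$ for a Hilbert space $\mathcal H$. If $2r^2\sqrt d\le N$, then

$$\Big(\sum_{J\in[d]^r}|\mathbb E\langle u,S_Jv\rangle|^2\Big)^{1/2}\le2\cdot3^r\,\|u\|_{L^2}\|v\|_{L^2}.$$

The same holds with $S_j^{\mathsf T}$ in place of $S_j$.

*Proof.* Identify the Gaussian $L^2$ space with bosonic Fock space. A polynomial of degree $n$ has at most $n$ particles. Multiplication by $\sqrt N(S_j)_{\alpha\beta}$ becomes $a_{j,\beta\alpha}+a^\dagger_{j,\alpha\beta}$, where the $a$'s are canonical annihilation operators. Thus

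$$S_j=B_j+B_j^\dagger,\qquad B_j=N^{-1/2}\sum_{\alpha,\beta}|\alpha\rangle\langle\beta|\otimes a_{j,\beta\alpha}.$$

On the $n$-particle sector,

$$\sum_{j\le2d}B_j^\dagger B_j=\frac1N\sum_{j,\alpha,\beta,\beta'}|\beta'\rangle\langle\beta|\otimes a^\dagger_{j,\beta'\alpha}a_{j,\beta\alpha}=\sum_{i=1}^n\Omega_i .$$

Here $\Omega_i$ projects onto the maximally entangled state of $\mathbb C^N$ and the first matrix index of particle $i$. For $i\ne i'$ we have $\|\Omega_i\Omega_{i'}\|=1/N$. Hence

$$\sum_jB_j^\dagger B_j\preceq(1+n/N)I\preceq2I\qquad(n\le N).\tag{9}$$

Expand $S_J$ and move all creation operators to the left. On distinct tensor factors, $[B_j,B_{j'}^\dagger]=\delta_{jj'}\,\mathrm{SWAP}/N$. Each resulting term is specified by $p$ disjoint contracted pairs, together with a choice of $B$ or $B^\dagger$ on each remaining factor. There are at most $r^{2p}2^r$ terms with $p$ pairs.

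In one such term, let the factors $B$ act on $v$ and move the factors $B^\dagger$ onto $u$. Cauchy–Schwarz and repeated use of (9) bound its $\ell_2$ norm over $J$ by $(\sqrt d/N)^p\,2^{r/2}\|u\|\|v\|$. Summing the geometric series in $p$ proves the inequality. The transposed matrices are also independent GUE, which gives the last claim. ∎

## Appendix C. Proof of Lemma 1

Define the commuting operators $L_j=\sum_{\alpha,\beta}(S_j)_{\alpha\beta}\partial_\alpha\bar\partial_\beta$ for $j\le d$. The symbols $\partial u$, $\bar\partial u$ and $Lu$ denote the arrays of all components. The squared norm of an array is summed over all its indices.

**Three derivative bounds.** Fix $S\in\mathcal G$, and take norms in $L^2(\xi)$. For $u$ of degree at most $\tau$ in each of $z$ and $\bar z$, we claim

$$\|\partial u\|^2,\ \|\bar\partial u\|^2\le2\tau\|u\|^2,\qquad\|Lu\|^2\le CN\|\bar\partial u\|^2,\qquad\|\bar\partial^k\Psi\|^2\le2\Big(\frac{2\tau^2}N\Big)^k.\tag{10}$$

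For the first bound, let $b_\alpha=\partial/\partial\xi_\alpha$, so that $[b_\alpha,b_{\alpha'}^\dagger]=\delta_{\alpha\alpha'}$. The number operator $\sum_\alpha b_\alpha^\dagger b_\alpha$ is at most $\tau$ on these polynomials, and $\|\rho^{-1}\|\le2$. The argument for $\bar\partial$ is the same.

For the second bound, put $H_j=\rho^{-1/2}S_j$ and
$$g_j=L_ju=\sum_{\alpha,\beta}(H_j)_{\alpha\beta}\,b_\alpha\bar\partial_\beta u,\qquad h_{\alpha\beta}=\sum_j\overline{(H_j)_{\alpha\beta}}\,g_j.$$
Then $\|g\|^2=\sum_\beta\langle\sum_\alpha b_\alpha^\dagger h_{\alpha\beta},\bar\partial_\beta u\rangle$. The commutation relation gives

$$\sum_\beta\Big\|\sum_\alpha b_\alpha^\dagger h_{\alpha\beta}\Big\|^2=\sum_{\alpha,\beta}\|h_{\alpha\beta}\|^2+\sum_{j,j',\alpha,\alpha'}(H_jH_{j'}^\dagger)_{\alpha\alpha'}\langle b_{\alpha'}g_j,b_\alpha g_{j'}\rangle .$$

The first sum is at most $CN\|g\|^2$, because $\|\sum_ja_jH_j\|\le C\|a\|$ for all complex $a$. The second is at most $C(\sum_j\|bg_j\|)^2\le Cd\tau\|g\|^2$. Since $d\tau\le N$, Cauchy–Schwarz gives the claim.

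For the third bound, note that $A(\chi)$ is affine in $\bar z$, with
$$\bar\partial_\beta A=N^{-1/2}(|\bot\rangle-|\chi\rangle)\langle\beta|.$$
Put $W=\max(1,\|\chi\|^2)$. Then $\|A(\chi)\|\le W$ and $\sum_\beta(\bar\partial_\beta A)^\dagger\bar\partial_\beta A\preceq(2W/N)I$. The array $\bar\partial^k\Psi$ is a sum over at most $\tau^k$ ordered choices of calls, each of norm at most $(2/N)^{k/2}W^\tau$.

The function $\|\chi\|$ is $O(N^{-1/2})$-Lipschitz in $\xi$, and its mean is at most $1+\sqrt{d/N}$. Hence $\mathbb EW^{2\tau}\le1+1/(2T)$. This proves the third bound. It also shows that

$$\sum_yp_y(\theta)\le1+1/(2T).\tag{11}$$

From now on, norms include integration over $S\in\mathcal G$. All the derivatives commute, so (10) gives

$$\|u_{l,r,r'}\|^2\le2\,(C\tau^2)^l\,(2\tau)^r\,(2\tau^2/N)^{r'},\qquad u_{l,r,r'}:=\partial^r\bar\partial^{r'}L^l\Psi.\tag{12}$$

**Expansion in $\zeta$.** Wick's formula gives
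$$p_y(\theta+\zeta)=\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\sum_j\zeta_jL_j}\langle\Psi,\Pi_y\Psi\rangle\big].$$
Since $S_j$ is Hermitian, the product rule reads

$$L_j\langle u,v\rangle=\langle L_ju,v\rangle+\langle u,L_jv\rangle+\langle\partial u,S_j^{\mathsf T}\partial v\rangle+\langle\bar\partial u,S_j\bar\partial v\rangle.\tag{13}$$

Let $p_{y,k}$ be the part of $p_y(\theta+\zeta)$ that is homogeneous of degree $k$ in $\zeta$. It vanishes for $k>2\tau$. By (13),

$$p_{y,k}=\sum_{l+l'+r+r'=k}\frac1{l!\,l'!\,r!\,r'!}\sum_{I,I',J,J'}\zeta_I\zeta_{I'}\zeta_J\zeta_{J'}\ c^y_{I,I',J,J'},$$

$$c^y_{I,I',J,J'}=\mathbb E\,\mathbf 1_{\mathcal G}\big\langle\partial^r\bar\partial^{r'}L_{I'}\Psi,\ (S_J^{\mathsf T}\otimes S_{J'}\otimes\Pi_y)\,\partial^r\bar\partial^{r'}L_I\Psi\big\rangle .$$

The index sequences $I,I',J,J'$ have lengths $l,l',r,r'$, and $\zeta_I$, $L_I$ denote the corresponding products.

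Use (7) to replace both vectors by polynomials, with $S_{J'}$ absorbed into the right-hand one. Apply Lemma 4 to the sum over $J$, treating $L^2(\xi)$ as part of $\mathcal H$. Then use (7) again to return to $\mathcal G$, where $\sum_{J'}\|S_{J'}v\|^2\le(9d)^{r'}\|v\|^2$. This yields

$$\|c^y\|_{\ell_2}\le2\cdot3^r(9d)^{r'/2}\,\|\Pi_yu_{l',r,r'}\|\,\|\Pi_yu_{l,r,r'}\|+e_y .$$

The sum $\sum_ye_y$ is negligible, whatever the number of outcomes, because $\sum_y\|\Pi_yu\|\|\Pi_yv\|\le\|u\|\|v\|$ for all $u,v$.

The same inequality, together with (12) and $\tau\sqrt d\le N$, gives $\sum_y\|c^y\|_{\ell_2}\le(C\tau)^k$ for $k\ge1$.

Distinct monomials in $\zeta$ are orthogonal, and each arises from at most $k!$ index sequences. So a form of degree $k$ with coefficient array $c$ has $L^2(\zeta)$ norm at most $\sqrt{k!}\,(2\sigma)^k\|c\|_{\ell_2}$. The factorial weights in $p_{y,k}$ sum to $4^k/k!$. Therefore

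$$\sum_y\|p_{y,k}\|_{L^2(\zeta)}\le\frac{(C\tau\sigma)^k}{\sqrt{k!}}\qquad(k\ge1).\tag{14}$$

**The linear term.** When $\tau\sigma$ is small we need more for $k=1$. By (13), the definition of $\mathcal G$, and the first bound of (10) applied to $\Pi_y\Psi$,

$$\|\nabla p_y(\theta)\|\le2\sqrt{p_y(\theta)}\,\|\Pi_yL\Psi\|+12\,\tau\,p_y(\theta).$$

In particular $p_{y,1}=0$ if $p_y(\theta)=0$. With (11) and (12), this gives

$$\sum_y\frac{\|p_{y,1}\|^2_{L^2(\zeta)}}{p_y(\theta)}\le C\tau^2\sigma^2,\tag{15}$$

where $0/0$ is read as $0$.

**Conclusion.** Since $p_{y,1}$ has mean zero,

$$\mathbb E_\zeta|p_y(\theta+\zeta)|\le p_y(\theta)+\frac{\|p_{y,1}\|^2}{2p_y(\theta)}+\sum_{k\ge2}\|p_{y,k}\| .$$

Sum over $y$ and apply (11), (14) and (15). The total is at most
$$1+\frac1T+C\tau^2\sigma^2+\sum_{k\ge2}\frac{(C\tau\sigma)^k}{\sqrt{k!}}\le e^{C'\tau^2\sigma^2}+\frac1T.\qquad∎$$

## Appendix D. Proof of Lemma 2

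Let $\tilde F=\sum_{y\in E}\|\Pi_y\tilde\Psi\|^2$. This is a nonnegative polynomial in $\omega$ of degree at most $2N^{1/5}$. By (7), its mean differs negligibly from $\pi$, and $\pi\le2$ by (11).

Call $\omega$ *typical* if $S\in\mathcal G$ and $|\|\chi\|-1|\le N^{-1/4}$. This fails with probability at most $e^{-c\sqrt N}$. We use three facts.

1. If $\omega$ is typical, dividing $\xi$ by $\|\chi\|$ gives a point $\omega'$ within $2N^{-1/4}$ of $\omega$. At $\omega'$ the vector $\chi$ equals $\hat\chi$, so $F(\omega)-\tilde F(\omega')$ is negligible.

2. On the complex ball of radius $N^{-1/100}$ about a typical point, each of the $O(T^2)$ oracle factors has norm at most $1+CN^{-1/100}$. Hence $|\tilde F|\le C$ there. By Cauchy's estimates, the Taylor terms of degree at least $k$ contribute at most $C(3N^{-0.24})^k$ within distance $3N^{-1/4}$.

3. By Gaussian isoperimetry, if a set $\mathcal B$ has probability at least $cN^{-1/8}$, then $\omega$ is within $N^{-1/4}$ of $\mathcal B$ except with probability $e^{-c\sqrt N}$.

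*The first bound.* Let $\mathcal B$ be the set of typical points with $\tilde F\le\pi+N^{-1/8}$. By Markov's inequality it has probability at least $cN^{-1/8}$. Facts 1 and 3 place $\omega'$ within $3N^{-1/4}$ of $\mathcal B$. Fact 2 with $k=1$ then gives $F\le\pi+2N^{-1/8}$.

*The second bound.* The polynomial $\tilde F$ is bounded on typical points. By (8), the other points contribute negligibly to its $L^2$ norm. So $\|\tilde F\|_{L^2}\le C\sqrt\pi$ up to a negligible error. The Hermite expansion of a polynomial of this degree gives

$$\mathbb E\|\nabla^j\tilde F\|_{\mathrm{HS}}^2\le(CN^{6/5})^j\,\|\tilde F\|_{L^2}^2 .$$

Let $\mathcal B$ be the set of typical points at which
$$\|\nabla^j\tilde F\|_{\mathrm{HS}}\le2k\,(CN^{6/5})^{j/2}\|\tilde F\|_{L^2}\qquad\text{for all }0\le j<k.$$
By Markov's inequality it has probability at least $1/2$. Expand $\tilde F(\omega')$ about a point of $\mathcal B$ within distance $3N^{-1/4}$. Facts 1–3 give

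$$F\le2k^2(CN^{7/20})^{k-1}\|\tilde F\|_{L^2}+C(3N^{-0.24})^k+\text{negligible}\le N^k\sqrt\pi+N^{-k/8}.$$

The negligible errors are absorbed because $k\log N=o(N^{1/20})$. Finally, conditioning on $\mathcal G$ at most doubles the exceptional probabilities. ∎
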